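\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{Age of Information for Updates with Distortion: Nonlinear and Steep Age-Dependent Distortion Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite-horizon age minimization problem of Bastopcu and Ulukus, in which an update requested at age $y$ must be processed for at least $g(y)$ units of time to meet a distortion constraint. They solved the problem for constant $g$, for $g(y)=\alpha y$, and for $g(y)=(c-\alpha y)^+$ with $\alpha<\frac12$. We remove the restriction on $\alpha$ and treat nonlinear, continuous, monotone $g$. If $\frac12y^2+yg(y)$ is strictly convex, and $g$ is nondecreasing or convex, we show that an optimal policy is uniform or back-to-back. If $g$ decreases concavely to zero with all slopes in $[-1,-\frac12]$, or with all slopes at most $-1$, the problem is non-convex in general, and we describe an optimal policy through an explicit one-parameter family of sequences. For $N$ updates and $g(y)=(c-\alpha y)^+$ with any $\alpha\geq\frac12$, this gives the global optimum as the best of $O(N)$ closed-form candidates. Without such conditions, the problem is NP-hard, even for piecewise linear monotone $g$. Finally, for every continuous monotone $g$, we find the limit of the minimum average age as the horizon grows with the time per update fixed at an interior value.
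\end{abstract}

\section{Introduction}

Monitoring and control applications need information that is both recent and accurate. The \emph{age of information}, i.e., the time since the generation of the newest update at a receiver, measures the first of these requirements \cite{Kaul12}. It has been studied in queueing, caching, scheduling and remote estimation; see \cite{Survey}.

We consider the model of Bastopcu and Ulukus \cite{BU}, which couples the two requirements. A receiver requests $N$ updates from a provider during a period of length $T$. The provider lowers the distortion of an update by processing it longer, but the update ages in the meantime. The allowed distortion depends on the age $y$ at the time of the request. Thus, each update has a minimum processing time $g(y)$, and the next request must wait until this processing ends.

Reference \cite{BU} notes that $g$ may be arbitrary, and for tractability it treats three cases: $g(y)=c$, $g(y)=\alpha y$, and $g(y)=(c-\alpha y)^+$ with $\alpha<\frac12$. Each leads to a convex program. The optimal requests are either equally spaced (\emph{uniform}) or sent as soon as the previous update arrives (\emph{back-to-back}). The case $\alpha\geq\frac12$ and all other nonlinear constraints are left unsolved there.

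In this paper, we take $g$ to be continuous and monotone, and call $h(y)=\frac12y^2+yg(y)$ the \emph{update cost}. First, we show that the two policy types of \cite{BU} remain optimal whenever $h$ is strictly convex and $g$ is nondecreasing or convex (Theorem~\ref{thm:convex}). This class contains all three cases of \cite{BU}, and its feasible sets need not be convex.

Second, we solve the problem when $g$ falls concavely to zero with all slopes in $[-1,-\frac12]$, or with all slopes at most $-1$ (Theorem~\ref{thm:steep}). Here both policy types can be strictly suboptimal. We identify a path of sequences, which we call \emph{staircases}, and show that it determines an optimal policy up to the last request. For $g(y)=(c-\alpha y)^+$, we obtain the global optimum for every $\alpha\geq\frac12$, every $N$ and every feasible $T$ (Corollary~\ref{cor:linear}). Together with \cite{BU}, this settles that constraint for all slopes.

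Third, we show that the problem becomes NP-hard if the convexity of $h$ is dropped from the first result, or the slope condition from the second (Theorem~\ref{thm:hard}). Nevertheless, for every continuous monotone $g$, the long-run minimum age at an interior value of $T/N$ is given by a convex envelope over period-two patterns (Theorem~\ref{thm:long}).

\subsection{Related Work}

The closest works are \cite{BU} and its precursor \cite{BU19} on constant constraints. We take from \cite{BU} the model, the expression for the total age, and the elimination of the processing times. Our Lemma~\ref{lem:dec} extends its KKT analysis. Reference \cite{Tang} studies several cached files with concave nondecreasing update durations. It relaxes the constraint that updates do not overlap, and it imposes uniform intervals. We have a single source, but we make neither simplification.

Reference \cite{Yao} considers age-dependent distortion requirements in a slotted system, where distortion is set by a random number of measurements and not by a processing time. There, a mixture of two threshold policies meets an average energy budget optimally. The mixture in Theorem~\ref{thm:long} rests on the same familiar convexification idea. Reference \cite{Inan} studies the distortion caused by discarding data, and \cite{Wegener} shows that non-constant blocklength schedules can reduce the age over an unreliable channel. The hardness result of \cite{Kuo} concerns scheduling among several senders, whereas ours holds for one.

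Ordering numbers under a threshold constraint on consecutive terms is a case of the sequencing problem of Gilmore and Gomory \cite{GG}. Lemmas~\ref{lem:sort} and~\ref{lem:order} are elementary facts of this type, which we prove directly. The main new tool is the majorization result in Lemma~\ref{lem:major}.

\section{System Model and Problem Formulation}

The age at the receiver is zero at time $0$ and grows at unit rate. Let $y_1$ be the time of the first request, $y_i$ the time between requests $i-1$ and $i$, and $y_{N+1}$ the time from the last request to $T$. Update $i$ is processed for $c_i\geq0$ units of time and is then delivered with age $c_i$. Hence $y_{i+1}\geq c_i$, and the total age over $[0,T]$ is \cite{BU}
\begin{align}
A_T=\frac12\sum_{i=1}^{N+1}y_i^2+\sum_{i=1}^Nc_iy_i .
\end{align}

Update $i$ must satisfy $D(c_i)\leq f(y_i)$, where $D$ is the decreasing distortion function and $f$ is the allowable distortion. This is equivalent to $c_i\geq g(y_i)$, where $g(y)=\min\{c\geq0:D(c)\leq f(y)\}$. We assume throughout that $g:[0,\infty)\to[0,\infty)$ is continuous and monotone. A decreasing $f$ gives a nondecreasing $g$, and an increasing $f$ gives a nonincreasing $g$. Every such $g$ arises from a strictly decreasing $D$ by taking $f=D\circ g$.

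As in \cite{BU}, lowering $c_i$ to $g(y_i)$ preserves feasibility and does not increase $A_T$. With $h(y)=\frac12y^2+yg(y)$, the problem is therefore
\begin{align}
\min_{\{y_i\}}\quad & A_T=\sum_{i=1}^Nh(y_i)+\frac12y_{N+1}^2\nonumber\\
\mbox{s.t.}\quad & \sum_{i=1}^{N+1}y_i=T\nonumber\\
& y_1\geq0,\quad y_{i+1}\geq g(y_i),\quad i=1,\dots,N. \label{problem}
\end{align}
We assume that $N\geq1$ and that (\ref{problem}) is feasible. An optimal policy then exists by compactness. We will also use the identity
\begin{align}
A_T=\sum_{i=1}^{N+1}h(y_i)-y_{N+1}g(y_{N+1}). \label{sym}
\end{align}

A policy is \emph{uniform} if $y_1=\dots=y_N$, and \emph{back-to-back} if $y_{i+1}=g(y_i)$ for $i=1,\dots,N-1$. We write $g^j$ for the $j$-fold composition of $g$, and $h'_+$, $h'_-$ for one-sided derivatives. A nonincreasing $g$ has a unique fixed point $p$, with $g\geq p$ on $[0,p]$ and $g\leq p$ on $[p,\infty)$. For such $g$, raising any $y_i$ preserves all the inequalities in (\ref{problem}).

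\section{Allowable Distortion with a Convex Update Cost}\label{sec:convex}

In this section, we find the optimal policy when $h$ is strictly convex. We treat the two directions of monotonicity separately and then combine them.

\subsection{Allowable Distortion Decreases with the Age}

Here $g$ is nondecreasing. The first lemma does not need convexity.

\begin{lemma}\label{lem:sort}
If $g$ is nondecreasing, then sorting a feasible policy in nondecreasing order preserves feasibility and does not increase $A_T$.
\end{lemma}

\begin{Proof}
Let $z_1\leq\dots\leq z_{N+1}$ be the sorted entries, and suppose that $z_{k+1}<g(z_k)$. Let $i$ be the first position with $y_i\geq z_k$. Any entry that is at least $z_k$ has a successor that is at least $g(z_k)>z_{k+1}$. Thus all entries after position $i$ exceed $z_{k+1}$, and at most one entry lies in $[z_k,z_{k+1}]$. This is a contradiction. Since $yg(y)$ is nondecreasing, (\ref{sym}) shows that placing the largest entry last does not increase $A_T$.
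\end{Proof}

\begin{lemma}\label{lem:inc}
If $g$ is nondecreasing and $h$ is strictly convex, then some optimal policy is uniform or back-to-back.
\end{lemma}

\begin{Proof}
Take a sorted optimal policy. Suppose that $y_{j+1}>\max\{y_j,g(y_j)\}$ for some $j\leq N-1$. Moving a small amount from $y_{j+1}$ to $y_j$ is feasible, because $g$ is continuous and nondecreasing. By strict convexity, it reduces $A_T$. Hence $y_{j+1}=\max\{y_j,g(y_j)\}$ for all $j\leq N-1$. If $g(y_1)\leq y_1$, the policy is uniform. Otherwise $y_2=g(y_1)$, and inductively $g(y_j)\geq g(y_{j-1})=y_j$, so the policy is back-to-back.
\end{Proof}

\subsection{Allowable Distortion Increases with the Age}

Here $g$ is nonincreasing. If $h$ is convex, then $h(y)/y=\frac y2+g(y)$ is nondecreasing, because $h(0)=0$. Thus $g$ is $\frac12$-Lipschitz.

\begin{lemma}\label{lem:dec}
If $g$ is nonincreasing and convex, and $h$ is strictly convex, then every optimal policy is uniform or back-to-back.
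\end{lemma}

\begin{Proof}
Suppose that an optimal policy has $y_{j+1}>g(y_j)$ for some $j\leq N-1$. We show that it is uniform.

Extend $g$ and $h$ to negative arguments by their tangents at $0$. The program (\ref{problem}) is convex. It has a strictly feasible point: lower $y_{j+1}$ by a small $\epsilon$, raise $y_{j+2}$ by $\epsilon/2$, and spread the remaining $\epsilon/2$ over all entries. Hence the KKT conditions hold \cite[Sec.~28]{Rock}. Let $\lambda$ be the multiplier of the sum constraint, and let $\beta_i\geq0$ be the multiplier of the lower bound on $y_i$. There are subgradients $\xi_i$ of $h$ and $-\gamma_i$ of $g$ at $y_i$, with $0\leq\gamma_i\leq\frac12$, such that
\begin{align}
\mu_i\triangleq\xi_i-\lambda=\beta_i+\gamma_i\beta_{i+1},\quad i=1,\dots,N,\qquad y_{N+1}-\lambda=\beta_{N+1}. \label{kkt}
\end{align}
In particular, $\mu_i\geq\beta_i\geq0$. By strict convexity, $y_i<y_k$ implies $\mu_i<\mu_k$ for $i,k\leq N$. If $\beta_{N+1}>0$, then $y_{N+1}=g(y_N)\leq g(0)=h'_+(0)\leq\xi_k$. Therefore, for $k\leq N$,
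\begin{align}
\beta_i\leq\mu_k\quad\mbox{whenever } y_i<y_k \mbox{ or } i=N+1. \label{compare}
\end{align}

Suppose first that $y_i>p$ for all $i\leq N$. Then $\beta_1=\dots=\beta_N=0$. Thus $\mu_i=0$ for $i<N$, and $\mu_N=\gamma_N\beta_{N+1}\leq\mu_N/2$ gives $\mu_N=0$. All $\mu_i$ are equal, so the policy is uniform.

It remains to rule out that $y_i\leq p$ for some $i\leq N$. In that case, $\mu_k>0$ whenever $y_k>p$. Since $\beta_{j+1}=0$, (\ref{kkt}) gives
\begin{align}
\mu_j=\beta_j,\qquad \mu_{j+1}=\gamma_{j+1}\beta_{j+2}. \label{slack}
\end{align}
If $y_{j+1}>p$, then $\beta_{j+2}>0$, so $y_{j+2}=g(y_{j+1})<y_{j+1}$. Now (\ref{compare}) and (\ref{slack}) give $\beta_{j+2}\leq\mu_{j+1}\leq\beta_{j+2}/2$, which is impossible. Hence $g(y_j)<y_{j+1}\leq p$, which forces $y_j>p$ and $\beta_j=\mu_j>0$. It follows that $j\geq2$, $y_j=g(y_{j-1})$ and $y_{j-1}<p$.

The Lipschitz bound gives $p-g(y_j)\leq y_j-p\leq p-y_{j-1}$, so $y_{j+1}>g(y_j)\geq y_{j-1}$. Consequently, $\mu_{j+1}>\mu_{j-1}\geq0$ and $\gamma_{j+1}\leq\gamma_{j-1}$. By (\ref{slack}), both $\gamma_{j+1}$ and $\beta_{j+2}$ are positive, and so $y_{j+2}=g(y_{j+1})<g(y_{j-1})=y_j$. Then (\ref{compare}) gives $\beta_{j+2}\leq\mu_j=\beta_j$, and
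\begin{align*}
\mu_{j+1}=\gamma_{j+1}\beta_{j+2}\leq\gamma_{j-1}\beta_j\leq\mu_{j-1}.
\end{align*}
This contradicts $\mu_{j+1}>\mu_{j-1}$.
\end{Proof}

The following theorem tells which of the two policies to use.

\begin{theorem}\label{thm:convex}
Let $h$ be strictly convex, and let $g$ be nondecreasing, or nonincreasing and convex. Let $\bar\eta$ minimize $Nh(\eta)+\frac12(T-N\eta)^2$ over $[0,T/N]$. If the uniform policy with $y_1=\bar\eta$ is feasible, then it is optimal. Otherwise, the back-to-back policy $y_i=g^{i-1}(\eta)$, $i=1,\dots,N$, is optimal, where $\eta$ solves
\begin{align}
\min_{\eta\geq0}\quad\sum_{i=0}^{N-1}h(g^i(\eta))+\frac12\Big(T-\sum_{i=0}^{N-1}g^i(\eta)\Big)^2\qquad\mbox{s.t.}\quad\sum_{i=0}^Ng^i(\eta)\leq T. \label{scalar}
\end{align}
\end{theorem}

\begin{Proof}
The first claim follows from Jensen's inequality. For the second, suppose that no back-to-back policy is optimal. By Lemmas~\ref{lem:inc} and~\ref{lem:dec}, a uniform policy with some value $\eta>g(\eta)$ is optimal. Lowering $\eta$ by a small $\epsilon$ is feasible, since $y_{N+1}$ grows by $N\epsilon$ and $g(\eta)$ grows by at most $\epsilon/2$. Optimality thus requires
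\begin{align*}
y_{N+1}\geq h'_-(\eta)\geq h(\eta)/\eta>g(\eta).
\end{align*}
All inequality constraints are then slack. Hence $\eta$ is a local minimizer of the strictly convex function that defines $\bar\eta$. Thus $\eta=\bar\eta$, and the uniform policy with value $\bar\eta$ is feasible.
\end{Proof}

Theorem~\ref{thm:convex} covers the three cases of \cite{BU}. It also covers every convex nondecreasing $g$, every power $g(y)=\alpha y^\nu$ with $\alpha,\nu>0$, and $g(y)=ce^{-\kappa y}$ with $c,\kappa>0$ and $c\kappa\leq\frac12$.

\section{Allowable Distortion Increases Steeply with the Age}\label{sec:steep}

In this section, $g$ is concave on an interval $[0,L]$ with $L>0$, and zero on $[L,\infty)$. We assume one of the following conditions on the slopes of its chords in $[0,L]$:
\begin{itemize}
\item[(A)] all slopes lie in $[-1,-\frac12]$;
\item[(B)] all slopes are at most $-1$.
\end{itemize}
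The function $(c-\alpha y)^+$ with $c>0$ has $L=c/\alpha$. It satisfies (A) for $\frac12\leq\alpha\leq1$, and (B) for $\alpha\geq1$. Under either condition, $h$ is \emph{concave} on $[0,L]$, since it is the product of $y$ and the concave nonincreasing function $\frac y2+g(y)$. It therefore pays to make the intervals as unequal as the constraints allow.

\subsection{Staircase Sequences}

Under (A), let $q=0$ and $\phi=g$. Under (B), let $q=g^{-1}(L)$ and $\phi=g^{-1}$, where we invert the restriction of $g$ to $[0,L]$. In both cases, $\phi$ is concave, nonincreasing and $1$-Lipschitz on $[q,L]$, and $\phi(L)=q$. Hence $\phi$ maps $[q,L]$ into itself. We call $u\in[q,L]^n$ \emph{admissible} if $u_{j+1}\geq\phi(u_j)$ for all $j<n$.

A \emph{staircase} of length $n$ is an admissible vector of one of two kinds. The first kind is
\begin{align}
\big(\underbrace{q,L,\dots,q,L}_{r\ \mathrm{pairs}},\ q,\ x,\ \phi(x),\ \dots,\ \phi^{n-2r-2}(x)\big),\qquad 0\leq r<\lfloor n/2\rfloor,\quad \phi(q)\leq x\leq L. \label{stair}
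\end{align}
In the second kind, all even positions hold $L$, and the odd positions hold $L,\dots,L,x,q,\dots,q$, in this order, with $q\leq x\leq L$. The empty vector also counts as a staircase.

The staircases form a continuous path with $n$ segments. We traverse the first kind by increasing $r$, and by increasing $x$ for each $r$. This leads from $(q,\phi(q),\phi^2(q),\dots)$ to $(q,L,q,L,\dots)$. We then raise the odd positions to $L$ one at a time.

Let $\sigma_0=0$ and $\sigma_{k+1}(x)=x+\sigma_k(\phi(x))$. By induction, each $\sigma_k$ is nondecreasing and $1$-Lipschitz. By a second induction, an admissible vector of length $k$ whose first entry is at least $x$ has sum at least $\sigma_k(x)$. Thus the sum of the entries is nondecreasing along the path, and it takes every value in $[\sigma_n(q),nL]$. This interval contains the sum of every admissible vector of length $n$.

\begin{lemma}\label{lem:order}
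If $z_1\leq\dots\leq z_n$ are the entries of an admissible vector, then $(z_1,z_n,z_2,z_{n-1},\dots)$ is admissible.
\end{lemma}

\begin{Proof}
At least $k$ of the $k+1$ smallest entries have a predecessor in the original vector. At most $k-1$ entries exceed $z_{n+1-k}$, so one of these predecessors does not. Hence $z_{k+1}\geq\phi(z_{n+1-k})$.

It remains to show that $z_{n+1-k}\geq\phi(z_k)$ when $2k\leq n$. If this fails, the Lipschitz bound also gives
\begin{align*}
\phi(z_{n+1-k})\geq\phi(z_k)-(z_{n+1-k}-z_k)>z_k .
\end{align*}
Then every successor and every predecessor of the $k$ smallest entries exceeds $z_{n+1-k}$. These $k$ entries are therefore pairwise non-adjacent, and they have at most $k-1$ neighbors in total. This is possible only if they occupy positions $1,3,\dots,2k-1$ and $n=2k-1$, a contradiction.
\end{Proof}

Recall that $v$ \emph{majorizes} $u$ if they have equal sums and, for every $k$, the $k$ largest entries of $v$ sum to at least as much as those of $u$. In that case $\sum_jF(v_j)\leq\sum_jF(u_j)$ for every concave $F$ \cite{MOA}.

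\begin{lemma}\label{lem:major}
Every admissible vector is majorized by a staircase of the same length.
\end{lemma}

\begin{Proof}
Let $u$ be admissible and ordered as in Lemma~\ref{lem:order}. Let $v$ be the last staircase on the path with the same sum as $u$. If $v$ is of the second kind, it has at most one entry in $(q,L)$. It then majorizes every vector in $[q,L]^n$ with its sum.

Otherwise, $v$ is a limit of later staircases $w$ of the first kind, each with a larger sum than $u$. Fix such a $w$, and let $d_j=u_j-w_j$ and $E_k=d_2+d_4+\dots+d_{2k}$. Since $\phi$ is concave and $u_2\geq u_4\geq\cdots$, it has supporting lines at the points $u_{2j}$ whose slopes $-\theta_j$ satisfy $1\geq\theta_1\geq\theta_2\geq\dots\geq0$. Then
\begin{align}
\phi(u_{2j})-\phi(w_{2j})\geq-\theta_jd_{2j}. \label{support}
\end{align}
By (\ref{stair}), $w_1=q$ and $w_{2j+1}=\phi(w_{2j})$ for every $j$. Hence
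\begin{align}
d_1\geq0,\qquad d_{2j+1}\geq-\theta_jd_{2j}. \label{odd}
\end{align}
Moreover, if $E_1,\dots,E_{k-1}\leq0$, summation by parts gives
\begin{align}
\sum_{j=1}^k\theta_jd_{2j}=\theta_kE_k+\sum_{j=1}^{k-1}(\theta_j-\theta_{j+1})E_j\leq\theta_kE_k. \label{abel}
\end{align}

We claim that $E_k\leq0$ whenever $2k\leq n$. Suppose that $k$ is the first index with $E_k>0$. Then $d_{2k}>0$, so $w_{2k}<L$. By (\ref{stair}), the entries of $w$ after position $2k$ are the iterates of $\phi$ at $w_{2k}$. Using $\phi(u_{2k})\leq\phi(w_{2k})$, the Lipschitz bound on $\sigma_{n-2k}$, and (\ref{support}), we get
\begin{align*}
\sum_{i>2k}d_i\geq\sigma_{n-2k}(\phi(u_{2k}))-\sigma_{n-2k}(\phi(w_{2k}))\geq\phi(u_{2k})-\phi(w_{2k})\geq-\theta_kd_{2k}.
\end{align*}
Combining this with (\ref{odd}) and (\ref{abel}) gives
\begin{align*}
\sum_{i=1}^nd_i\geq E_k-\sum_{j=1}^k\theta_jd_{2j}\geq(1-\theta_k)E_k\geq0 .
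\end{align*}
Since $w$ has a larger sum than $u$, this is a contradiction, and the claim holds.

By the claim, (\ref{odd}) and (\ref{abel}), we also have $d_1+d_3+\dots+d_{2k-1}\geq0$ whenever $2k-1\leq n$. Now let $w\to v$. For $k\leq\lfloor n/2\rfloor$, the $k$ largest entries of $u$ sum to at most $v_2+\dots+v_{2k}$. For $k\leq\lceil n/2\rceil$, the $k$ smallest entries of $u$ sum to at least $v_1+\dots+v_{2k-1}$. As $u$ and $v$ have equal sums, these two families of inequalities give all the conditions for $v$ to majorize $u$.
\end{Proof}

\subsection{The Optimal Policy}

To apply Lemma~\ref{lem:major}, we first confine the intervals to the range where $h$ is concave.

\begin{lemma}\label{lem:range}
If $T<(N+1)L$, then some optimal policy has $y_1,\dots,y_N\in[q,L]$. Under (B), this policy also has $y_N=L$.
\end{lemma}

\begin{Proof}
Take the lexicographically largest optimal policy. We show that, for $i\leq N$:
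\begin{itemize}
\item[(i)] an entry $y_i>L$ can be lowered slightly without violating any inequality in (\ref{problem});
\item[(ii)] an entry $y_i<L$ satisfies $y_i\geq q$ and $h'_+(y_i)\leq L$.
\end{itemize}
Under (A), we have $g\leq g(0)\leq L$, which gives (i). Also $h'_+(y)=y+g(y)+yg'_+(y)\leq\frac y2+g(y)\leq g(0)$ for $y<L$, which gives (ii).

Under (B), suppose that $y_i<L$ for some $i\leq N$, and that $y_{i+1}>L$ or $i=N$. These two entries contribute
\begin{align*}
h(y_i)+\frac12y_{i+1}^2=\frac12(y_i+y_{i+1})^2-y_i\big(y_{i+1}-g(y_i)\big)
\end{align*}
to $A_T$. Move a small amount from $y_{i+1}$ to $y_i$. Since $y+g(y)$ is nonincreasing on $[0,L]$, the waiting time $y_{i+1}-g(y_i)\geq0$ does not decrease. The new policy is feasible, is no worse, and is lexicographically larger, which is a contradiction.

Thus $y_N\geq L$, and every entry above $L$ is either the first entry or follows an entry where $g$ vanishes. This gives (i). If $y_i<L$, then $g(y_i)\leq y_{i+1}\leq L$. Hence $y_i\geq q$ and $h'_+(y_i)\leq g(y_i)\leq L$, which gives (ii).

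Finally, suppose in either case that $y_j>L$ for some $j\leq N$. Since $T<(N+1)L$, some entry is below $L$. By (i), we may move a small amount from $y_j$ to that entry. The decrease of $y_j$ saves age at rate $y_j>L$. The increase of the other entry costs at rate at most $L$, by (ii) or because that entry is $y_{N+1}<L$. This contradicts optimality.
\end{Proof}

\begin{theorem}\label{thm:steep}
Let $g$ be concave on $[0,L]$, zero on $[L,\infty)$, and satisfy (A) or (B). If $T\geq(N+1)L$, then $y_i=T/(N+1)$ for all $i$ is optimal. If $T<(N+1)L$, then there is an optimal policy with $y_1,\dots,y_N\in[q,L]$ such that:
\begin{itemize}
\item under (A), $(y_1,\dots,y_n)$ is a staircase, where $n=2\lfloor N/2\rfloor$;
\item under (B), $y_N=L$ and the reversed vector $(y_{N-1},\dots,y_1)$ is a staircase.
\end{itemize}
\end{theorem}

\begin{Proof}
Every policy has $A_T\geq\frac12\sum_iy_i^2\geq T^2/(2N+2)$. For $T\geq(N+1)L$, the stated policy is feasible and attains this bound. Now let $T<(N+1)L$, and take the policy of Lemma~\ref{lem:range}.

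Under (B), the constraint $y_{i+1}\geq g(y_i)$ is equivalent to $y_i\geq\phi(y_{i+1})$ for entries in $[q,L]$. Hence $(y_{N-1},\dots,y_1)$ is admissible, and we replace it by a staircase that majorizes it. The constraint $y_N\geq g(y_{N-1})$ still holds, because $g(q)=L$. Since $h$ is concave on $[q,L]$, the age does not increase.

Under (A), we may assume $n\geq2$. Let $v$ be a staircase that majorizes $(y_1,\dots,y_n)$. If $y_{n+1}\geq g(v_n)$, we substitute $v$ and are done.

Suppose instead that $y_{n+1}<g(v_n)$. Then $v_n<L$, and since $n$ is even, $v$ is of the first kind. The vector $\hat v=(v,g(v_n))$ is the staircase of length $n+1$ with the same parameters $(r,x)$. The vector $(y_1,\dots,y_{n+1})$ is admissible, so it is majorized by a staircase $w$. The sum of $w$ is smaller than that of $\hat v$. Hence $w$ is of the first kind and has earlier parameters, which gives
\begin{align*}
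\sum_{i=1}^nw_i\leq\sum_{i=1}^nv_i=\sum_{i=1}^ny_i .
\end{align*}
Therefore $w_{n+1}\geq y_{n+1}$. Also $w_{n+1}\leq p$, because the odd positions in (\ref{stair}) never exceed the fixed point.

We substitute $w$ for $(y_1,\dots,y_{n+1})$. This is feasible because entry $n+1$ does not decrease, and it does not increase $\sum_{i\leq n+1}h(y_i)$. If $N=n+1$, the proof is complete. If $N=n$, then by (\ref{sym}) it suffices that $yg(y)$ is nondecreasing on $[0,p]$. For $y<y'\leq p$, the Lipschitz bound gives
\begin{align*}
y'g(y')-yg(y)\geq(y'-y)\big(g(y')-y\big)\geq0,
\end{align*}
since $g(y')\geq p$. In both cases, the first $n$ entries of $w$ form a staircase.
\end{Proof}

Thus, the search is over the position on the staircase path and, under (A) with odd $N$, the single entry $y_N$. For linear constraints, it can be carried out in closed form.

\begin{corollary}\label{cor:linear}
Let $g(y)=(c-\alpha y)^+$ with $c>0$ and $\alpha\geq\frac12$. For every $N$ and every feasible $T$, an optimal policy is found by comparing $O(N)$ closed-form candidates.
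\end{corollary}

\begin{Proof}
We may assume $T<(N+1)L$. We use (A) for $\alpha<1$, and (B) for $\alpha\geq1$, where $q=c(\alpha-1)/\alpha^2$. With $p=c/(1+\alpha)$ and $\theta=\min\{\alpha,1/\alpha\}$, we have $\phi^j(x)=p+(-\theta)^j(x-p)$. Hence the entries of a staircase are affine in $x$ on each of the at most $N$ segments. For the policies of Theorem~\ref{thm:steep},
\begin{align}
A_T=\sum_{i=1}^N\Big(cy_i-\big(\alpha-\tfrac12\big)y_i^2\Big)+\frac12\Big(T-\sum_{i=1}^Ny_i\Big)^2. \label{quad}
\end{align}
If $\alpha\geq1$ or $N$ is even, then (\ref{quad}) is quadratic in $x$ on each segment. The only remaining constraint, $y_{N+1}\geq c-\alpha y_N$, is linear in $x$.

If $\alpha<1$ and $N$ is odd, let $R=T-\sum_{i<N}y_i$. Let $\rho=g(y_{N-1})$, or $\rho=0$ if $N=1$. The constraints on $y_N$ are $\rho\leq y_N\leq L$ and $(1-\alpha)y_N\leq R-c$. They can be met if and only if $R\geq c+(1-\alpha)\rho$, which is linear in $x$. As (\ref{quad}) is strictly convex in $y_N$, the best choice is then
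\begin{align}
y_N=\min\left\{L,\ \max\left\{\rho,\ \frac{R-c}{2(1-\alpha)}\right\}\right\}.
\end{align}
This splits each segment into at most three pieces on which (\ref{quad}) is quadratic in $x$.

In all cases, we minimize $O(N)$ quadratics over intervals, and their coefficients are given by geometric sums. The candidates are the end points and the stationary points.
\end{Proof}

\section{Arbitrary Monotone Allowable Distortion}\label{sec:general}

We now drop the conditions of Sections~\ref{sec:convex} and~\ref{sec:steep}. We show that the exact problem becomes hard, while its long-horizon limit remains explicit.

\subsection{Finite Time Horizon}

In the following theorem, $g$ is piecewise linear and is part of the input, all data are rational, and $N$ may be given in unary.

\begin{theorem}\label{thm:hard}
Problem (\ref{problem}) is NP-hard in each of the following classes:
\begin{enumerate}
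\item $g$ is nondecreasing and concave;
\item $g$ is concave with slopes in $(-\frac12,0)$ on an interval $[0,L]$, and zero afterwards;
\item $g$ is nonincreasing and convex.
\end{enumerate}
\end{theorem}

\begin{Proof}
We reduce from the NP-complete subset sum problem \cite{GJ}, which asks whether a subset of the positive integers $w_1,\dots,w_N$ sums to $W$. We first apply the standard device of tagging the items by digits. Let $K=1+W+N\sum_iw_i$, and let $\mathcal E$ consist of the numbers $K(N+1)^{i-1}$ and $K(N+1)^{i-1}+w_i$ for $i=1,\dots,N$. Let $E=W+K\sum_i(N+1)^{i-1}$. No carries occur in a sum of $N$ elements of $\mathcal E$, even with repetitions. Such a sum thus equals $E$ exactly when each index is used once and the selected $w_i$ sum to $W$.

For classes 1, 2 and 3, take $(\lambda,\mu,b_0)$ to be $(2,-1,1)$, $(2,-1,2)$ and $(1,1,2)$, respectively. With $\delta=1/(10\max\mathcal E)$, define
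\begin{align*}
\mathcal B=\{b_0+\delta e:e\in\mathcal E\},\qquad T=\lambda+Nb_0+\delta E,\qquad G(y)=\lambda+\frac\mu y-\frac y2 .
\end{align*}
Then $\mathcal B\subset(b_0,b_0+0.1]$, and $0<G<1$ on $\mathcal B$.

In classes 1 and 2, $G$ is strictly concave. Let $g$ be the positive part of the minimum of the tangents to $G$ at the points of $\mathcal B$. The tangent at $b$ has intercept $2-2/b>0$ and slope $1/b^2-\frac12$. This slope is positive in class 1 and lies in $(-\frac12,0)$ in class 2.

In class 3, $G$ is strictly convex and decreasing. Let $g$ interpolate $G$ linearly at $1/T$ and the points of $\mathcal B$. Extend the first piece to $0$, and keep $g$ constant after $\max\mathcal B$. Since $g(y)\geq G(1/T)>T$ for $y\leq1/T$, every feasible policy has $y_i>1/T$ for $i\leq N$.

In each class, comparing $g$ with $G$ shows that every feasible policy satisfies $h(y_i)\geq\lambda y_i+\mu$ for $i\leq N$, with equality if and only if $y_i\in\mathcal B$. Also $\frac12y_{N+1}^2\geq\lambda y_{N+1}-\frac12\lambda^2$, with equality if and only if $y_{N+1}=\lambda$. Therefore
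\begin{align*}
A_T\geq\lambda T+N\mu-\tfrac12\lambda^2 .
\end{align*}
Since $g<1$ on $\mathcal B$, any choice of $y_1,\dots,y_N\in\mathcal B$ and $y_{N+1}\geq\lambda$ meets the inequalities in (\ref{problem}). The instance is thus feasible, by taking $y_i=\min\mathcal B$ for $i\leq N$. The bound is attained if and only if $T-\lambda$ is a sum of $N$ elements of $\mathcal B$, i.e., if and only if the subset sum instance has a solution. The construction takes polynomial time.
\end{Proof}

Classes 1 and 3 show that the assumption on $h$ cannot be dropped from Theorem~\ref{thm:convex} in either direction of monotonicity. Class 2 shows the same for the slope condition of Theorem~\ref{thm:steep}.

\subsection{Long Time Horizon}

The pairs of intervals that can alternate indefinitely form the set
\begin{align}
\mathcal P=\{(a,b):0\leq a\leq b,\ b\geq g(a),\ a\geq g(b)\}.
\end{align}
Let $H(t)$ be the minimum of $\frac12(h(a)+h(b))$ over the pairs in $\mathcal P$ with mean $\frac12(a+b)=t$, and let $H(t)=\infty$ if there is no such pair. Let $\Lambda$ be the convex envelope of $H$. The function $H$ is lower semicontinuous and satisfies $H(t)\geq t^2/2$. For a lower semicontinuous function of one variable with superlinear growth, each finite value of the envelope is attained by a convex combination of at most two points \cite[Ch.~X]{HUL}.

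\begin{theorem}\label{thm:long}
Let $g$ be continuous and monotone, and let $\tau$ lie strictly between the means of two pairs in $\mathcal P$. As $N\to\infty$ with $T=N\tau$, the minimum total age is $N\Lambda(\tau)+o(N)$, so the minimum average age tends to $\Lambda(\tau)/\tau$. If $g$ is nonincreasing, the error term is $O(1)$. A total age of $N\Lambda(\tau)+O(1)$ is achieved by policies in which all but a bounded number of the $y_i$ take at most four values.
\end{theorem}

\begin{Proof}
We start with the lower bound. Let $\lambda$ be a subgradient of $\Lambda$ at $\tau$, and let $e(y)=h(y)-\Lambda(\tau)-\lambda(y-\tau)$. Then $e(a)+e(b)\geq0$ on $\mathcal P$, and
\begin{align}
A_T=N\Lambda(\tau)+\sum_{i=1}^Ne(y_i)+\frac12y_{N+1}^2-\lambda y_{N+1}\geq N\Lambda(\tau)+\sum_{i=1}^Ne(y_i)-\frac{\lambda^2}2. \label{lower}
\end{align}

Let $g$ be nonincreasing. Replacing $y_1$ by $\max\{y_1,g(0)\}$ changes $\sum_ie(y_i)$ by $O(1)$. After this change, $y_1\geq g(y_N)$, so the constraints hold around the cycle $y_1,\dots,y_N,y_1$. Let $z_1\leq\dots\leq z_N$ be these entries. The $k$ smallest have $k$ distinct successors on the cycle, and one of these is at most $z_{N+1-k}$. Hence $z_{N+1-k}\geq g(z_k)$ for every $k$, so $z_k$ and $z_{N+1-k}$ form a pair in $\mathcal P$. Summing over $k$ gives $\sum_ke(z_k)\geq0$. By (\ref{lower}), $A_T\geq N\Lambda(\tau)-O(1)$.

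Let $g$ be nondecreasing. By Lemma~\ref{lem:sort}, we may assume that the policy is sorted. Fix $\epsilon>0$. If $g(y)\leq y$, then $(y,y)\in\mathcal P$ and $e(y)\geq0$. Hence $g(y)-y\geq\delta$ for some $\delta>0$ on the compact set $\{y\geq0:e(y)\leq-\epsilon\}$. If $y_i$ lies in this set, all later entries are at least $y_i+\delta$. The number of entries in the set is therefore bounded independently of $N$. Since $e$ is bounded below, (\ref{lower}) gives $A_T\geq N\Lambda(\tau)-\epsilon N-C_\epsilon$ for a constant $C_\epsilon$, and $\epsilon$ is arbitrary.

For the upper bound, take two pairs that attain $\Lambda(\tau)$ with weights $\omega$ and $1-\omega$, and a third pair with mean $t_0<\tau$. For a pair $(a,b)$, a \emph{block} is the sequence $b,a,b,\dots,a,b$, with the last $b$ repeated if its length is even. Form $y_1,\dots,y_N$ from a block of length $k$ for the third pair, a block of length $\lfloor\omega(N-k)\rfloor$ for the first, and a block of the remaining length for the second.

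If $g$ is nonincreasing, every pair in $\mathcal P$ has $b\geq p$, since otherwise $g(a)\geq p>b$. Any $b$ may thus follow any other, and the blocks can be concatenated. If $g$ is nondecreasing, then $g(a)\leq g(b)\leq a\leq b$. Every entry thus satisfies $g(y)\leq y$, and we list the $N$ entries in sorted order.

The remaining time is $y_{N+1}=k(\tau-t_0)+O(1)$, where the error is bounded independently of $k$ and $N$. For a sufficiently large constant $k$, we get $y_{N+1}\geq g(y_N)$ for all large $N$. The policy is then feasible, and $A_T=N\Lambda(\tau)+O(1)$.
\end{Proof}

\section{Numerical Results}

We illustrate the optimal policies with four examples.

For the first example, let $g(y)=y^2$ and $N=3$. In Theorem~\ref{thm:convex}, $\bar\eta=(\sqrt{4+3T}-2)/3$, and the uniform policy is feasible if and only if $T\leq7$. For $T=4$, the optimum is $(\frac23,\frac23,\frac23,2)$. For $T>7$, the first three intervals are $\eta,\eta^2,\eta^4$, with $\eta$ given by (\ref{scalar}).

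In the other examples, $g(y)=(1-\alpha y)^+$. For the second example, let $\alpha=\frac34$, $N=4$ and $T=2.5$. The feasible staircases are $(0,x,g(x),g^2(x))$ with $1\leq x\leq1.12$. The age is concave in $x$, with values $1.7275$ and $1.7042$ at the two ends. The optimum is $(0,1.12,0.16,0.88,0.34)$. The receiver waits only once, after the first update, so this policy is neither uniform nor back-to-back.

For the third example, let $\alpha=2$, $N=5$ and $T=1.8$, so that $L=\frac12$ and $q=\frac14$. The feasible staircases are $(\frac14,x,\frac{1-x}2,\frac{1+x}4)$ with $0.375\leq x\leq0.4$. The optimum is $(0.35,0.3,0.4,0.25,0.5,0)$, with $A_T=0.7725$. The oscillation now grows over time, whereas it decays in the second example.

For the fourth example, let $\alpha=1$, $N=4$ and $T=3.5$. The policy $(0,1,1,1,\frac12)$ has $A_T=\frac{13}8$. This matches the bound $A_T\geq\frac T2-\frac18$, which follows from $h(y)\geq y/2$. The best uniform and back-to-back policies have $A_T=\frac{47}{24}$ and $A_T=\frac{33}{16}$, respectively. The staircase thus lowers the age by about $17\%$ compared with the better of the two.

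\section{Conclusions and Discussion}

We extended the solution of the distortion-constrained updating problem of \cite{BU} to all slopes of its linear constraints and to classes of nonlinear constraints. With a strictly convex update cost, and a nondecreasing or convex $g$, uniform or back-to-back requests are optimal. For concave $g$ satisfying (A) or (B), staircases take their place. For general continuous monotone $g$, exact optimization is NP-hard, but a convex envelope gives the long-run optimum at interior update rates.

As in \cite{BU}, we required exactly $N$ updates. This is why a staircase may contain requests made at age zero. If $N$ is only an upper bound, one can apply Theorems~\ref{thm:convex} and~\ref{thm:steep} to each feasible number of updates up to $N$ and keep the best.

Two questions remain open. For nonlinear $g$, our exact results leave a minimization over one or two scalars, and we do not bound its number of local minima. Also, for concave $g$ whose slopes are at most $-\frac12$ but cross $-1$, we have determined only the long-run optimum.

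\end{document}
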